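\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\blacksquare$}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Prox}{Prox}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Deriving the robust counterpart of the channel capacity problem under compact convex uncertainty by a single differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}
\maketitle

\begin{abstract}
We consider a discrete memoryless channel whose law matrix ranges over a compact convex set. Postek and Ben-Tal showed that its worst-case capacity is the optimal value of an explicit convex problem with exponential constraints. We give a short proof that needs no conjugate calculus, duality theorem or minimax theorem. We add $\eps$ to all transition probabilities and minimize the mutual information. The negative gradient at the minimizer is then exactly feasible, and it is optimal up to $\eps$ times the size of the output alphabet. Zero probabilities are allowed. Using standard arguments, we also recover the dual problem and, for transition probabilities bounded away from zero, the $\mathcal{O}(1/T)$ rate of the proximal algorithm.
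\end{abstract}

\section{Introduction}\label{sec.intro}
The largest rate of reliable communication over a noisy channel is its capacity \cite{Shannon}. A discrete memoryless channel with $N$ inputs and $M$ outputs is described by a row-stochastic matrix $Q\in\R^{N\times M}$. An input distribution $p$ determines the output distribution $q$ and the mutual information $I$:
$$
q_m=\sum_{n=1}^N p_nQ_{nm},\qquad I(p,Q)=\sum_{n=1}^N\sum_{m=1}^M p_nQ_{nm}\log\frac{Q_{nm}}{q_m}.
$$
If one code has to serve every matrix in an \emph{uncertainty set} $\cQ$, we have a compound channel, whose capacity is \cite{BBT}
\begin{equation}
C=\sup_{p}\ \inf_{Q\in\cQ} I(p,Q).\tag{R-CC}\label{eq.rcc}
\end{equation}

For compact convex $\cQ$, Postek and Ben-Tal \cite[Proposition 1]{PB} turned \eqref{eq.rcc} into one explicit convex problem, its \emph{robust counterpart}. This is the theorem whose proof we simplify. Their proof first applies Fenchel duality in the manner of \cite{BHV}. The conjugate of the mutual information is then computed by a change of variables, a Lagrangian dualization, a further substitution and the elimination of an auxiliary variable. A shorter route is to combine the variational formula of Arimoto and Blahut \cite{Arimoto,Blahut} with a minimax theorem, as is done for uniform $p$ in \cite[Appendix A.2]{PB}. On both routes, a general theorem of convex analysis supplies the hard inequality.

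We obtain that inequality by writing down a feasible point. The closest earlier idea comes from mismatched decoding. Csisz\'ar and Narayan \cite{CN} showed that a decoder tuned to the worst channel of a compact convex family achieves the compound capacity; see also \cite{AZ} and \cite[Section 2.4.4]{Scarlett}. Behind this fact is the first-order optimality condition at the worst channel, and we borrow it. The obstacle is that the robust counterpart needs a finite matrix, while $I(p,\cdot)$ need not have a gradient at a channel with zero entries. We therefore add $\eps$ to every entry. Shifting the argument of an entropy is a familiar device \cite{Nemirovski}. What we observe is that, for this shift, the gradient satisfies the exponential constraints \emph{with equality} and loses at most $M\eps$ in the objective.

The paper contains the following:
\begin{itemize}
\item a proof of the robust counterpart for every compact convex set of channels, with explicit near-optimal solutions. It does not even use the convexity of $I(p,\cdot)$. This is our main contribution;
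\item a derivation of the dual problem \cite[Proposition 2]{PB} for the same sets, in which a classical nearest-point argument replaces the computation of conjugates;
\item a self-contained proof of the convergence result \cite[Proposition 6]{PB}, under the same positivity assumption as there. Its core is the known analysis of \cite{Nemirovski,CST}, and we do not claim to simplify that core.
\end{itemize}
Section~\ref{sec.rc} treats the robust counterpart and its dual, and Section~\ref{sec.alg} the algorithm. The main proof is complete in Section~\ref{sec.main}. The supplementary results are proved in Appendix~\ref{app}.

\textbf{Notation.} The probability simplex in $\R^N$ is $\Delta_N$, and $\Delta_{N\times M}$ is the set of row-stochastic matrices. We write $\langle V,Q\rangle=\sum_{n,m}V_{nm}Q_{nm}$, and $\delta^*(V|\cQ)=\max_{Q\in\cQ}\langle V,Q\rangle$ is the support function. Logarithms are natural, and a logarithm with a zero coefficient contributes zero. As usual for a perspective function, $0\cdot\exp(s/0)$ is $0$ if $s\le0$ and $+\infty$ if $s>0$.

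\section{The worst-case capacity as a convex problem}\label{sec.rc}
\subsection{Deriving the robust counterpart}\label{sec.main}
We use two elementary facts. One is $\log x\le x-1$. The other is that if $x^*$ minimizes a differentiable function $F$ over a convex set $X$, then
\begin{equation}\label{eq.foc}
\langle\nabla F(x^*),x-x^*\rangle\ge0\qquad\forall x\in X,
\end{equation}
because the left-hand side is the derivative of $F$ along the segment from $x^*$ to $x$.

\begin{proposition}\label{prop.rc}
Let $\cQ\subset\Delta_{N\times M}$ be nonempty, compact and convex. Then $C$ is the optimal value of
\begin{equation}
\begin{aligned}
\sup_{p\in\Delta_N,\ \lambda\in\R^N,\ V\in\R^{N\times M}}\quad&\sum_{n=1}^N\lambda_n-\delta^*(V|\cQ)\\
\text{\emph{s.t.}}\quad&\sum_{n=1}^Np_n\exp\left(\frac{\lambda_n-V_{nm}}{p_n}\right)\le1\qquad\forall m.
\end{aligned}\tag{P}\label{eq.P}
\end{equation}
More precisely, for each fixed $p\in\Delta_N$ the supremum over $(\lambda,V)$ equals $\min_{Q\in\cQ}I(p,Q)$.
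\end{proposition}

\begin{proof}
Fix $p$.

\emph{Upper bound.} Let $(\lambda,V)$ be feasible and let $Q\in\cQ$. The rows of $Q$ sum to one, so the objective is at most $\sum_{n,m}Q_{nm}(\lambda_n-V_{nm})$. By feasibility, the terms with $p_n=0$ are nonpositive. For $p_n>0$ put $R_{nm}=\exp((\lambda_n-V_{nm})/p_n)$. With the unmarked sums taken over the pairs for which $p_nQ_{nm}>0$, we get
\begin{align*}
\sum_n\lambda_n-\delta^*(V|\cQ)-I(p,Q)&\le\sum p_nQ_{nm}\log\frac{q_mR_{nm}}{Q_{nm}}\\
&\le\sum p_n(q_mR_{nm}-Q_{nm})\ \le\ \sum_mq_m-1=0.
\end{align*}
The last inequality uses the constraints of \eqref{eq.P}.

\emph{Lower bound.} For $\eps>0$, consider the mutual information formula with $\eps$ added to each entry of $Q$:
$$
F(Q)=\sum_{n,m}p_n(Q_{nm}+\eps)\log(Q_{nm}+\eps)-\sum_m(q_m+\eps)\log(q_m+\eps).
$$
This function is smooth near $\Delta_{N\times M}$, and its gradient $G(Q)$ has entries
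$$
G_{nm}(Q)=p_n\log\frac{Q_{nm}+\eps}{q_m+\eps}.
$$
For every $Q\in\Delta_{N\times M}$ we have
\begin{gather}
\sum_np_n\exp\left(\frac{G_{nm}(Q)}{p_n}\right)=\sum_np_n\frac{Q_{nm}+\eps}{q_m+\eps}=1\qquad\forall m,\label{eq.feas}\\
\langle G(Q),Q\rangle\ge\sum_{n,m}p_nQ_{nm}\log\frac{Q_{nm}}{q_m+\eps}=I(p,Q)-\sum_mq_m\log\Big(1+\frac{\eps}{q_m}\Big)\ge I(p,Q)-M\eps.\label{eq.value}
\end{gather}
Let $Q^*$ minimize $F$ over $\cQ$, and take $\lambda=0$, $V=-G(Q^*)$. This point is feasible by \eqref{eq.feas}. By \eqref{eq.foc} and \eqref{eq.value}, its objective value is
$$
-\delta^*(V|\cQ)=\min_{Q\in\cQ}\langle G(Q^*),Q\rangle=\langle G(Q^*),Q^*\rangle\ge\min_{Q\in\cQ}I(p,Q)-M\eps.
$$
As $\eps$ is arbitrary, the claim for fixed $p$ follows. Taking the supremum over $p$ gives $C$.
\end{proof}

\begin{remark}
Since $p$ stays fixed in the proof, any restriction on the input distribution can be imposed on both \eqref{eq.rcc} and \eqref{eq.P}. An average cost constraint $a^\top p\le b$ is one example.
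\end{remark}

\begin{remark}
Some approximation is unavoidable, because the supremum in \eqref{eq.P} need not be attained. Let $\cQ$ contain only the $2\times2$ identity matrix, so that $C=\log2$. An optimal point would need $p=(1/2,1/2)$. Its objective would be $\frac12\log(R_{11}R_{22})$, but the constraints force $R_{11},R_{22}<2$. If all matrices in $\cQ$ have positive entries, the proof works with $\eps=0$ and gives an exact maximizer $(\lambda,V)$ for each $p$.
\end{remark}

The statement in \cite{PB} has $\cQ\subset\R^{N\times M}$, and its proof treats $\Delta_{N\times M}$ as the domain of $I(p,\cdot)$. It can therefore also be read as allowing $\cQ$ to contain matrices that are not channels. The same construction covers this reading.

\begin{proposition}\label{prop.general}
Let $\cQ\subset\R^{N\times M}$ be a compact convex set that meets $\Delta_{N\times M}$. For each fixed $p\in\Delta_N$, the supremum in \eqref{eq.P} equals the minimum of $I(p,\cdot)$ over $\cQ\cap\Delta_{N\times M}$.
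\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app.general}.
\end{proof}

\subsection{The dual problem}
For a single channel, the next result is the classical description of capacity as a divergence radius \cite{Kemperman}; compare the geometric programming dual of \cite{CB}. The robust version is \cite[Proposition 2]{PB}.

\begin{proposition}\label{prop.dual}
Let $\cQ\subset\Delta_{N\times M}$ be nonempty, compact and convex. Then \eqref{eq.P} has the same optimal value as
\begin{equation}
\inf_{v\in\R^M,\ Q\in\cQ}\ \log\sum_{m=1}^Me^{v_m}+\max_n\sum_{m=1}^MQ_{nm}(\log Q_{nm}-v_m).\tag{D}\label{eq.D}
\end{equation}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app.dual}.
\end{proof}

\section{The proximal algorithm for problem (\ref{eq.rcc})}\label{sec.alg}
\subsection{Setup}
For large instances, \cite{PB} applies the method of \cite{Nemirovski} to \eqref{eq.rcc}. Let $\cQ=\{Q(\xi):\xi\in\cB\}\subset\Delta_{N\times M}$, where $Q(\cdot)$ is affine and $\cB\subset\R^S$ is nonempty, compact and convex. In this section we assume that $Q_{nm}(\xi)\ge\tau>0$ for all $n,m$ and $\xi\in\cB$. For $z=(z_1,z_2)=(\xi,p)$ in $Z=\cB\times\Delta_N$, put
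$$
\phi(z)=I(p,Q(\xi)),\qquad\Phi=(\Phi_1,\Phi_2)=(\nabla_\xi\phi,-\nabla_p\phi).
$$
The function $\phi$ is convex in $\xi$ and concave in $p$ \cite[Theorem 2.7.4]{CT}. It is smooth near the compact convex set $Z$, because $Q_{nm},q_m\ge\tau$ on $Z$. Hence, for any norms $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$ on the two blocks, there are constants $L_{kl}>0$ with
$$
\|\Phi_k(z)-\Phi_k(z')\|_{(k)*}\le L_{kl}\|z_l-z_l'\|_{(l)}\quad\text{whenever $z,z'\in Z$ differ only in block $l$.}
$$
Here the star denotes the dual norm.

On block $k$, let $\omega_k$ be continuously differentiable and $\alpha_k$-strongly convex for $\|\cdot\|_{(k)}$, and choose $\Theta_k>0$ so that
$$
\frac{\alpha_k}{2}\|x-y\|_{(k)}^2\le D_k(x,y):=\omega_k(x)-\omega_k(y)-\langle\nabla\omega_k(y),x-y\rangle\le\Theta_k.
$$
With the weights of \cite{Nemirovski,PB}, define
$$
c_{kl}=L_{kl}\sqrt{\frac{\Theta_k\Theta_l}{\alpha_k\alpha_l}},\qquad L=\sum_{k,l=1}^2c_{kl},\qquad D(u,z)=\sum_{k=1}^2\frac{c_{k1}+c_{k2}}{L\,\Theta_k}D_k(u_k,z_k).
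$$
Thus $0\le D\le1$. The proximal operator is $\Prox_z(d)=\argmin_{w\in Z}\{\langle d,w\rangle+D(w,z)\}$.

\subsection{The iteration and its rate}
Starting from $z^0\in Z$, iteration $t=1,2,\ldots$ consists of three steps.
\begin{enumerate}
\item If $\Prox_{z^{t-1}}(\Phi(z^{t-1}))=z^{t-1}$, stop.
\item Pick $\gamma^t>0$. From $w^{t,0}=z^{t-1}$, compute the inner iterates $w^{t,j}=\Prox_{z^{t-1}}(\gamma^t\Phi(w^{t,j-1}))$ up to the first $j\ge1$ with
\begin{equation}\label{eq.test}
\gamma^t\langle\Phi(w^{t,j-1}),w^{t,j-1}-w^{t,j}\rangle\le D(w^{t,j},z^{t-1}).
\end{equation}
\item Set $w^t=w^{t,j-1}$ and $z^t=w^{t,j}$.
\end{enumerate}
The test \eqref{eq.test} is the one in \cite[Appendix B]{PB}. The step sizes allowed below include the range $\gamma^t\le1/(\sqrt2L)$ used there.

\begin{proposition}\label{prop.alg}
In the above setup, let $0<\gamma^t\le1/L$ for all $t$. Then \eqref{eq.test} is always met with $j\le2$. If the algorithm stops, it does so at a saddle point of $\phi$. If it completes $T$ iterations, then $(\bar\xi,\bar p)=\sum_{t=1}^T\gamma^tw^t/\sum_{t=1}^T\gamma^t$ satisfies
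$$
\max_{p\in\Delta_N}\phi(\bar\xi,p)-\min_{\xi\in\cB}\phi(\xi,\bar p)\le\frac{1}{\sum_{t=1}^T\gamma^t}.
$$
In particular, steps of order $1/L$ give accuracy $\eps$ within $\mathcal{O}(L/\eps)$ iterations.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app.alg}.
\end{proof}

\section{Summary}
For a compact convex set of channels, the robust counterpart follows from $\log x\le x-1$ and one first-order optimality condition. Its exponential constraints reflect the identity \eqref{eq.feas}, which the gradient of the mutual information continues to satisfy after all transition probabilities are shifted. The same optimality condition, together with standard convexity properties, yields the dual problem and, for positive channels, the convergence rate.

\appendix
\section{Proofs}\label{app}
\subsection{Proposition~\ref{prop.general}}\label{app.general}
\begin{proof}
Let $s$ be the supremum. The upper bound in the proof of Proposition~\ref{prop.rc} gives $s\le I(p,Q)$ for every $Q\in\cQ\cap\Delta_{N\times M}$. In particular, $s<\infty$.

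For the converse, keep $F$ and $G$ from that proof. Let $(W,Q)$ minimize $F(W)+\|W-Q\|^2/(2\eps)$ over $\Delta_{N\times M}\times\cQ$, where the norm is Euclidean, and put
$$
V=(W-Q)/\eps,\qquad\lambda_n=\min_m\,\{G_{nm}(W)+V_{nm}\}.
$$
Since $\lambda_n-V_{nm}\le G_{nm}(W)$, this point is feasible by \eqref{eq.feas}. Condition \eqref{eq.foc} in the variable $Q$ gives $\delta^*(V|\cQ)=\langle V,Q\rangle$. In the variable $W$, it says that $W$ minimizes $\langle G(W)+V,\cdot\rangle$ over $\Delta_{N\times M}$, so $\langle G(W)+V,W\rangle=\sum_n\lambda_n$. Hence, by \eqref{eq.value},
$$
s\ge\langle G(W),W\rangle+\langle V,W-Q\rangle\ge I(p,W)-M\eps+\|W-Q\|^2/\eps.
$$
The function $I(p,\cdot)$ is continuous and bounded on $\Delta_{N\times M}$, so $\|W-Q\|\to0$ as $\eps\to0$. Any limit point $W^0$ of the matrices $W$ therefore lies in $\cQ\cap\Delta_{N\times M}$ and satisfies $s\ge I(p,W^0)$.
\end{proof}

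\subsection{Proposition~\ref{prop.dual}}\label{app.dual}
\begin{proof}
By Proposition~\ref{prop.rc}, it suffices to show that \eqref{eq.D} has value $C$. The vector $r$ with entries $r_m=e^{v_m}/\sum_je^{v_j}$ ranges over the positive elements of $\Delta_M$. The objective of \eqref{eq.D} equals $\max_nK_n(Q,r)$, where
$$
K_n(Q,r)=\sum_mQ_{nm}\log\frac{Q_{nm}}{r_m}.
$$
Each $K_n$ is jointly convex, being a sum of perspectives of $x\log x$. For $p\in\Delta_N$,
$$
\sum_np_nK_n(Q,r)=I(p,Q)+\sum_mq_m\log\frac{q_m}{r_m}.
$$
The last sum is nonnegative by $\log x\le x-1$, and it tends to zero as $r\to q$. Therefore
\begin{equation}\label{eq.radius}
I(p,Q)=\inf_r\sum_np_nK_n(Q,r),
\end{equation}
and the value of \eqref{eq.D} is at least $C$.

For the converse we use the nearest-point argument of \cite{vNM}. Let $Y$ be the closure of the convex set
$$
\{y\in\R^N:\ \text{for some $Q\in\cQ$ and some $r$, }\ y_n\ge K_n(Q,r)-C\ \ \forall n\},
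$$
and let $y^*$ be the point of $Y$ of least Euclidean norm. Increasing a coordinate keeps a point in $Y$, so $y^*\ge0$. By \eqref{eq.foc}, $\langle y^*,y\rangle\ge\|y^*\|_2^2$ on $Y$. If $y^*\ne0$, then $p=y^*/\|y^*\|_1$ lies in $\Delta_N$, and \eqref{eq.radius} gives
$$
I(p,Q)\ge C+\|y^*\|_2^2/\|y^*\|_1\qquad\forall Q\in\cQ.
$$
This contradicts the definition of $C$. Thus $0\in Y$, which means that the value of \eqref{eq.D} is at most $C$.
\end{proof}

\subsection{Proposition~\ref{prop.alg}}\label{app.alg}
\begin{proof}
We first check, block by block, the relative Lipschitz condition of \cite{CST}:
\begin{equation}\label{eq.rel}
\langle\Phi(w)-\Phi(z),w-u\rangle\le L\,\big(D(u,w)+D(w,z)\big)\qquad\forall u,w,z\in Z.
\end{equation}
The mean value theorem, applied in either block, gives
$$
|\phi(\xi,p)-\phi(\xi,p')-\phi(\xi',p)+\phi(\xi',p')|\le\min\{L_{12},L_{21}\}\,\|\xi-\xi'\|_{(1)}\|p-p'\|_{(2)}.
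$$
Replace $\xi'$ by $\xi+h(\xi'-\xi)$, divide by $h$ and let $h\downarrow0$. This shows that the same right-hand side bounds $|\langle\Phi_1(\xi,p)-\Phi_1(\xi,p'),\xi-\xi'\rangle|$. The analogous bound holds with the blocks exchanged. Now estimate $\langle\Phi_k(w)-\Phi_k(z),w_k-u_k\rangle$ by moving from $w$ to $z$ one block at a time, with block $k$ last. Writing $a_k=D_k(u_k,w_k)/\Theta_k$ and $b_l=D_l(w_l,z_l)/\Theta_l$, we obtain
\begin{align*}
\langle\Phi(w)-\Phi(z),w-u\rangle&\le\sum_{k,l}\min\{L_{kl},L_{lk}\}\,\|w_k-u_k\|_{(k)}\|w_l-z_l\|_{(l)}\\
&\le\sum_{k,l}\min\{c_{kl},c_{lk}\}\,2\sqrt{a_kb_l}\ \le\ \sum_{k,l}(c_{kl}a_k+c_{lk}b_l),
\end{align*}
which is \eqref{eq.rel}.

The rest follows \cite{Nemirovski} and \cite[Proposition 1]{CST}. For $w=\Prox_z(d)$, condition \eqref{eq.foc} can be written as
\begin{equation}\label{eq.three}
\langle d,w-u\rangle\le D(u,z)-D(u,w)-D(w,z)\qquad\forall u\in Z.
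\end{equation}
Take $z=z^{t-1}$, $d=\gamma^t\Phi(z)$, $w=w^{t,1}$ and $u=w^{t,2}$, and add $\gamma^t$ times \eqref{eq.rel}. Since $\gamma^tL\le1$, we get \eqref{eq.test} for $j=2$.

By convexity and concavity of $\phi$,
\begin{equation}\label{eq.cc}
\phi(w_1,u_2)-\phi(u_1,w_2)\le\langle\Phi(w),w-u\rangle\qquad\forall u,w\in Z.
\end{equation}
If the algorithm stops at $z$, then \eqref{eq.three} gives $\langle\Phi(z),z-u\rangle\le0$ for all $u$, so $z$ is a saddle point by \eqref{eq.cc}. In a completed iteration we have $z^t=\Prox_{z^{t-1}}(\gamma^t\Phi(w^t))$. Adding \eqref{eq.test} to the corresponding instance of \eqref{eq.three} gives
$$
\gamma^t\langle\Phi(w^t),w^t-u\rangle\le D(u,z^{t-1})-D(u,z^t).
$$
Sum over $t$, and use \eqref{eq.cc} and Jensen's inequality:
$$
\Big(\sum_{t=1}^T\gamma^t\Big)\big(\phi(\bar\xi,u_2)-\phi(u_1,\bar p)\big)\le D(u,z^0)\le1.
$$
Maximizing over $u\in Z$ completes the proof.
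\end{proof}

\end{document}
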